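# Minimal A-loss recall spans for games without absentmindedness: a counting proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player with imperfect recall can lose track of what she has seen and done. She is absent-minded if a single play can bring her to the same information set twice. She has *A-loss recall* if any two histories that she confuses part ways at a choice of her own. Gimbert, Paul and Srivathsan showed that every one-player game structure without absentmindedness is spanned by a structure with A-loss recall, so that each game on it has an equivalent A-loss recall game. They also gave a recursive algorithm that finds a span with the fewest leaves. We give a simpler, self-contained proof of this theorem. The first step replaces the linear identities that define a span by a covering condition on sets of actions. The second is a single induction showing that no cover with A-loss recall is smaller than the output of the algorithm.

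## 1 Introduction

Games in extensive form describe decisions taken one after another under partial information. Imperfect recall arises in them when a team is treated as one player, or when a large game is compressed by merging situations. It makes games hard to solve: Koller and Megiddo [8] proved NP-hardness already for one player. A tractable case is A-loss recall, studied by Kaneko and Kline [6, 7], where one-player games can be solved in polynomial time.

Gimbert, Paul and Srivathsan [4] related this case to all games without absentmindedness. To each leaf they attach the product of the variables of the actions leading to it. One structure *spans* another if these monomials of the second are linear combinations of those of the first. Their main theorem says that a span with A-loss recall always exists, and that a recursive algorithm finds a smallest one. The algorithm alternates between fixing an action and splitting into connected components. The same pattern occurs in AND/OR search [3] and in the team belief DAG [11, 1].

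Existence is the easy half of the theorem. The difficulty is to compare the output with every other span, whose coefficients may be arbitrary reals. The proof in [4], the only earlier one that we know, first describes A-loss recall recursively (Proposition 5 there). It then establishes four statements on the shape of minimal spans (Proposition 14 and Lemmas 15–17). One of these needs a further induction that exchanges the order of moves.

*Contributions.* We prove the theorem in full (Theorem 2), for the algorithm of [4] including its rule for skipping the search. Minimality takes two steps.

1. An A-loss recall span is a *cover*: whenever a pure strategy contains an original leaf history, some leaf history of the span lies between the two (Lemma 5). No coefficients appear after this point.
2. Every cover with A-loss recall is at least as large as the output of the algorithm (Proposition 7). The proof is one induction, and its only estimate is $k\le 2^{k-1}$.

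The argument needs no recursive description of A-loss recall, no exchange of moves and no separate construction for existence. We also derive the exponential lower bound, the polynomial-time test for shuffled A-loss recall and the two-player reduction of [4].

The algorithm, the transfer of payoffs and the two-player construction are due to [4]. The closest precursor of covers is also there: the proof of its Theorem 19 checks a span through "strongly branching" sets of histories containing a given one. The proof of its Lemma 9 notes a special case of our Lemma 6(b). Our two tools are standard. Alternating sums extract coefficients of multilinear polynomials, and counting leaves after a random restriction goes back to Subbotovskaya [10]. See [9, 5] for related arguments on decision trees.

*Organization of the document.* Section 2 illustrates covers and Section 3 fixes the definitions. Section 4 treats the main theorem. Sections 5 and 6 deal with shuffling and with two players. Complete proofs are in the appendix.

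## 2 An example

Take four information sets $I_a,I_b,I_c,I_d$, where $I_a$ offers the actions $a,\bar a$, and likewise for the others. Chance sends the player to $I_a$ or to $I_b$. An unbarred action then leads to $I_c$, and a barred one to $I_d$. The leaf histories are
$$S=\{ac,\ a\bar c,\ \bar ad,\ \bar a\bar d,\ bc,\ b\bar c,\ \bar bd,\ \bar b\bar d\}.$$
This structure, from [4, Figure 4], lacks A-loss recall: at $I_c$ the player has forgotten where Chance sent her.

Now let her move at $I_a$ and then at $I_b$. After $ab$ she moves at $I_c$, and after $\bar a\bar b$ at $I_d$. In the other two cases Chance chooses between $I_c$ and $I_d$. The new structure has A-loss recall and 12 leaves. It spans the old one through identities such as
$$x_ax_c=x_ax_bx_c+x_ax_{\bar b}x_c .$$
Our proof keeps only one consequence of this identity. Every pure strategy containing $a$ and $c$ contains a new leaf history, $abc$ or $a\bar bc$, which itself contains $a$ and $c$.

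A smaller example shows where counting is needed. The set $\{a,\bar a,b,\bar b\}$ has two independent parts. It is spanned by $\{ab,a\bar b,\bar ab,\bar a\bar b\}$, which has the same size and in which every leaf serves both parts. So the leaves serving different parts need not be disjoint, even in a minimal span. The proof of [4, Proposition 14] takes them to be disjoint. Our count shows that sharing never saves leaves.

## 3 Background and notations

Until Section 6 there is one player, Max. A *game structure* $\mathcal T$ is a finite rooted tree whose internal nodes belong to Max or to Chance. Each node of Max lies in an *information set* $I$ and has one outgoing edge for each action in $\mathrm{Act}(I)$. Different information sets have disjoint action sets. The *size* $|\mathcal T|$ is the number of leaves. A *game* on $\mathcal T$ adds rational Chance probabilities and leaf payoffs.

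Structures under comparison draw on a common finite family of information sets with fixed action sets. Neither has to use the whole family.

**Histories and recalls.** The *history* of a node is the word of actions on the path to it. A *sequence* is a word with at most one action from each information set, and $\epsilon$ is the empty sequence. A sequence *visits* $I$ if it contains an action of $I$. When we write $\subseteq$, a sequence stands for its set of actions. A structure is *non-absentminded* (NAM) if all its histories are sequences.

A structure has *A-loss recall* (ALR) if the histories $u,u'$ of any two nodes in one information set satisfy
$$u=u',\quad\text{or}\quad u=wav,\ \ u'=wa'v'\ \text{ with } a\ne a' \text{ actions of one information set.}\tag{A}$$
This implies NAM. It is the definition of [4], and minimality refers to it throughout. (The definition in [2] does not require the common prefix $w$.)

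We say that a *set of sequences* has ALR if, whenever two members visit an information set $J$, their prefixes before $J$ satisfy (A). The leaf histories of an ALR structure clearly form such a set. We never need a converse.

**Leaf monomials.** Give each action $a$ a variable $x_a$, and put $x_s=\prod_{a\in s}x_a$. For a leaf $\ell$ with history $s$, write $x_\ell=x_s$. A *behavioral strategy* is a nonnegative valuation satisfying the *strategy constraints* $\sum_{a\in\mathrm{Act}(I)}x_a=1$. Its expected payoff is $\sum_\ell p(\ell)U(\ell)x_\ell$, where $U(\ell)$ is the payoff at $\ell$ and $p(\ell)$ is the product of the Chance probabilities above it.

We regard a *pure strategy* as a set $\sigma$ with exactly one action from each information set. Thus $x_s(\sigma)$ is $1$ if $s\subseteq\sigma$, and $0$ otherwise.

## 4 Span

**Definition 1 (ALR-span [4]).** An ALR structure $\mathcal T'$ is an *ALR-span* of $\mathcal T$ if, for every leaf $\ell$ of $\mathcal T$, some real linear combination of the leaf monomials of $\mathcal T'$ reduces to $x_\ell$ by substitutions $\sum_{a\in\mathrm{Act}(I)}x_a=1$.

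**Theorem 2 (Gimbert, Paul and Srivathsan).** *Every one-player NAM structure $\mathcal T$ has an ALR-span. Algorithm 1, with forced moves treated as below, computes an ALR-span $\mathcal T^*$ of minimum size. For every game on $\mathcal T$ there is a game on $\mathcal T^*$ that gives each behavioral strategy the same expected payoff.*

**Forced moves.** A move is *forced* if its information set has only one action. Turning all forced moves into Chance moves, in a structure and in a span of it, preserves sizes, ALR and spanning. Conversely, take a span of the structure without forced moves, and put all the forced moves on a path above its root. This adds no leaf and keeps ALR. It spans the original structure, since surplus factors are removed by $x_a=1$. So for Theorem 2 we may assume that **every information set has at least two actions**.

**The algorithm.** Let $\rho$ be a set of actions, at most one from each information set. A sequence *agrees* with $\rho$ if there is no information set at which the two have different actions. The *restriction* of a set $S$ of sequences is
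$$S/\rho=\{\,s\setminus\rho : s\in S\text{ agrees with }\rho\,\},$$
where $s\setminus\rho$ is $s$ with the actions of $\rho$ deleted. We write $S/a$ for $S/\{a\}$.

Call two nonempty sequences *adjacent* if they visit a common information set. The *components* of $S$ are the connected components of $S\setminus\{\epsilon\}$. A set visits the information sets that its members visit. Different components therefore visit disjoint families of information sets.

> **Algorithm 1** (from [4]). The structure $B(S)$.
>
> 1. If $S=\{\epsilon\}$, return a leaf.
> 2. For each component $C$ of $S$:
>    - If some information set is visited by every member of $C$, make any one such set the only *candidate*. Otherwise all information sets visited by $C$ are candidates.
>    - Choose a candidate $I_C$ that minimizes $\sum_{a\in\mathrm{Act}(I_C)}|B(C/a)|$.
> 3. Return a Chance node with one child for each $C$. That child lies in $I_C$, and its edge $a$ leads to $B(C/a)$.

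In the example of Section 2, the candidates $I_a,I_b$ cost 12 and the candidates $I_c,I_d$ cost 14. By Theorem 2, the span given there is minimal.

**Existence of ALR-spans.** Call $S$ *closed* if, whenever $uav\in S$ and $a'$ is an action of the same information set as $a$, some member of $S$ begins with $ua'$. The leaf histories of a NAM structure form a nonempty closed set. Closedness ensures that the recursion never meets the empty set.

**Proposition 3.** *Let $S$ be a nonempty closed set of sequences. Algorithm 1 terminates, all its calls have nonempty closed inputs, and $B(S)$ has ALR. For each $s\in S\cup\{\epsilon\}$ there is a set $L_s$ of leaves of $B(S)$ such that $\sum_{m\in L_s}x_m$ reduces to $x_s$.*

**Minimal ALR-spans.** We compare $B(S)$ with objects more general than spans. They need not come from trees, so we can discard members freely.

**Definition 4 (Cover).** A set $H$ of sequences *covers* $S$ if, for every $s\in S$ and every pure strategy $\sigma\supseteq s$, there is $t\in H$ with $s\subseteq t\subseteq\sigma$.

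**Lemma 5.** *Assume that there are no forced moves. If $\mathcal T'$ is an ALR-span of a NAM structure $\mathcal T$, then the leaf histories of $\mathcal T'$ cover those of $\mathcal T$.*

The next lemma collects three direct consequences of the definitions.

**Lemma 6.** *Let $H$ be an ALR set of sequences.*

- *(a) Adjacent members of $H$ start at the same information set.*
- *(b) Subsets and restrictions of $H$ have ALR.*
- *(c) If $H$ covers $S$, then $H/\rho$ covers $S/\rho$.*

**Proposition 7.** *Assume that there are no forced moves. If an ALR set $H$ covers a nonempty closed set $S$, then $|H|\ge|B(S)|$.*

*Proof sketch.* For each component $C$, fix the actions outside $C$ at random and keep the members of $H$ that contain a member of $C$. On average, the resulting covers have total size at most $|H|$. In each of them all members visit one candidate, so the cover splits according to the action taken there. ∎

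Proposition 3 gives the span in Theorem 2, and Lemma 5 with Proposition 7 gives its minimality. A variant of the family in [4, Theorem 18] shows that the minimum can be exponential.

**Corollary 8.** *For every $n\ge2$ there is a one-player NAM structure of size $2n(n-1)$ whose minimal ALR-spans have size $2^n$.*

## 5 Shuffled A-loss recall

Following [4], a structure has *shuffled A-loss recall* (S-ALR) if its leaves are in bijection with those of an ALR structure, with corresponding histories being permutations of each other. The ALR structure is called a *witness*. This is exactly the case in which Algorithm 1 never has to search. In this section forced moves are left in place.

**Corollary 9.** *A one-player NAM structure has S-ALR if and only if, when Algorithm 1 is run on its leaf histories, every component encountered has an information set visited by all its members. This can be tested in polynomial time. When it holds, a witness and the value of any game on the structure can be computed in polynomial time.*

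## 6 Two-player games

Add a second player, Min, with her own information sets. The recall of each player is defined from that player's own actions. Let $\mathcal T_{\mathrm{Max}}$ and $\mathcal T_{\mathrm{Min}}$ be the one-player structures obtained by handing the opponent's nodes to Chance. The product construction of [4, Theorem 22] applies to their minimal spans.

**Corollary 10.** *Suppose both players are NAM in $\mathcal T$. For every zero-sum game on $\mathcal T$ there is a game with $|\mathcal T^*_{\mathrm{Max}}|\cdot|\mathcal T^*_{\mathrm{Min}}|$ leaves in which both players have ALR and every pair of behavioral strategies has the same expected payoff as before.*

## 7 Conclusion

The minimality theorem of [4] follows from a covering property of spans. Covers survive restriction and the removal of unused members, so they can be divided in step with the algorithm. As in [4], the minimum is taken over spans, which must serve all payoffs at once. A particular game may have a smaller equivalent. We have not revisited the finer complexity statements of [4]: the linear time bound for shuffling, membership in NP, and the bounds in terms of shuffle-depth.

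# Appendix

## A Span

### A.1 Existence of ALR-spans

**Proof of Proposition 3.** A component $C$ of a closed set is closed, because $uav$ and $ua'v'$ are adjacent. Let $a\in\mathrm{Act}(I)$. If a prefix $w$ of a member of $C$ agrees with $a$, then $w$ extends to a member that agrees with $a$: should the member later take another action at $I$, apply closedness there. Taking $w=\epsilon$ shows that $C/a$ is nonempty. Taking $w=ub'$, where $ubv\in C$ agrees with $a$ and $b,b'$ belong to one information set other than $I$, shows that $C/a$ is closed. Each recursive input visits fewer information sets, so the algorithm terminates.

The tree $B(S)$ uses only information sets visited by $S$. Hence $I_C$ does not recur below its node, and the subtrees of a Chance node share no information set. The paths to two distinct nodes of one information set therefore separate at a node of Max. This is (A).

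We construct $L_s$ by induction. If $S=\{\epsilon\}$, take the single leaf. Otherwise let $C$ be the component of $s$, or any component if $s=\epsilon$. If $s$ contains some $a\in\mathrm{Act}(I_C)$, take the leaves for $s\setminus\{a\}$ in $B(C/a)$. If it does not, take the leaves for $s$ in every $B(C/a)$. Their monomials sum to an expression that reduces to $\sum_a x_ax_s$, and then to $x_s$. ∎

### A.2 Minimal ALR-spans

**Proof of Lemma 5.** Fix a leaf history $s$ of $\mathcal T$ and a pure strategy $\sigma\supseteq s$. We show by induction on $|D|$ that every $D\subseteq s$ lies in a leaf history of $\mathcal T'$ that is contained in $\sigma$. For $D=\emptyset$, follow $\sigma$ from the root, choosing freely at Chance nodes.

Let $D\neq\emptyset$. For each action of $D$, pick a different action of the same information set. For $E\subseteq D$, let $\sigma^E$ be $\sigma$ with the actions of $E$ replaced by these alternatives. Put
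$$\Delta f=\sum_{E\subseteq D}(-1)^{|E|}f(\sigma^E).$$
Then $\Delta x_s=1$, since only $E=\emptyset$ contributes. On pure strategies $x_s$ is a linear combination of leaf monomials of $\mathcal T'$, so $\Delta x_t\ne0$ for some leaf history $t$ of $\mathcal T'$. This $t$ visits every information set of $D$, since otherwise the terms cancel in pairs. Its actions at all other information sets lie in $\sigma$, since otherwise every term is zero.

Let $I$ be the first information set of $D$ along $t$, and let $a$ be its action in $D$. Before $I$, the history $t$ follows $\sigma$. If $D=\{a\}$, follow the path of $t$ to $I$ and follow $\sigma$ from there.

Otherwise, induction gives a leaf history $t'$ with $D\setminus\{a\}\subseteq t'\subseteq\sigma$. Both $t$ and $t'$ visit an information set $J$ of $D\setminus\{a\}$, which comes after $I$ along $t$. By (A), they coincide until they both reach $J$, or until they take different actions at a common information set. Neither happens before $t$ reaches $I$, because up to there both follow $\sigma$. Hence $t'$ also visits $I$. As $t'\subseteq\sigma$, it contains $a$. ∎

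**Proof of Lemma 6.** (a) Apply (A) to the prefixes before a common information set $J$. Either both sequences start at $J$, or they have the same first action, or they start with different actions of one information set.

(b) The claim for subsets is clear. If two members agree with $\rho$, then $\rho$ has no action at an information set where they take different actions. So the actions $a,a'$ in (A) are not deleted, and (A) persists.

(c) Let $s\in S$ agree with $\rho$, and let $\sigma\supseteq s\setminus\rho$ be a pure strategy. Overwrite $\sigma$ with $\rho$ to get a pure strategy $\sigma'\supseteq s$. Take $t\in H$ with $s\subseteq t\subseteq\sigma'$. Then $t$ agrees with $\rho$, and $s\setminus\rho\subseteq t\setminus\rho\subseteq\sigma$. ∎

**Proof of Proposition 7.** We use induction on the number of information sets visited by $S$. If $S=\{\epsilon\}$, then $H$ is nonempty and we are done.

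Otherwise draw a pure strategy $\sigma$ uniformly at random. For each component $C$, let $\rho_C$ consist of the actions of $\sigma$ at the information sets that $C$ does not visit. Put
$$H_C=\{\,t\in H/\rho_C : t\supseteq s\text{ for some }s\in C\,\}.$$
Since $C/\rho_C=C$, Lemma 6 shows that $H_C$ has ALR and covers $C$. It visits only information sets visited by $C$.

Suppose $t\in H$ shares an information set with exactly $k$ components. It can yield a member of $H_C$ only for these components. For each of them it must agree with $\rho_C$ at $k-1$ or more information sets, which has probability at most $2^{-(k-1)}$. So its expected contribution to $\sum_C|H_C|$ is at most $k2^{-(k-1)}\le1$. We can therefore fix $\sigma$ so that
$$\sum_C|H_C|\le|H|.$$

For each $C$, some candidate $J_C$ is visited by every member of $H_C$. If the algorithm selected an information set visited by every member of $C$, this is immediate from the definition of $H_C$. Otherwise all information sets visited by $C$ are candidates. Every member of $C$ lies in a member of $H_C$, and $C$ is connected, so $H_C$ is connected. By Lemma 6(a), all its members start at one information set, which we take as $J_C$.

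Each member of $H_C$ thus agrees with exactly one $a\in\mathrm{Act}(J_C)$. By Lemma 6, $H_C/a$ has ALR and covers $C/a$, which is nonempty and closed by Proposition 3. Induction and the choice of $I_C$ now give
$$|H|\ \ge\ \sum_C|H_C|\ \ge\ \sum_C\sum_{a\in\mathrm{Act}(J_C)}|H_C/a|\ \ge\ \sum_C\sum_{a\in\mathrm{Act}(J_C)}|B(C/a)|\ \ge\ |B(S)|.\qquad∎$$

**Proof of Theorem 2.** Let $S$ be the set of leaf histories of $\mathcal T$, and let $\mathcal T^*=B(S)$. By Proposition 3, this is an ALR-span. If $\mathcal T'$ is any ALR-span and $H$ is its set of leaf histories, Lemma 5 and Proposition 7 give $|\mathcal T'|\ge|H|\ge|\mathcal T^*|$.

Now take a game on $\mathcal T$. For a leaf $\ell$ with history $s$, write $L_\ell=L_s$. Make the Chance moves of $\mathcal T^*$ uniform, and let $p^*(m)>0$ be the product of their probabilities above a leaf $m$. Set
$$U^*(m)=\frac1{p^*(m)}\sum_{\ell\,:\,m\in L_\ell}p(\ell)U(\ell).$$
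At every behavioral strategy,
$$\sum_m p^*(m)U^*(m)x_m=\sum_\ell p(\ell)U(\ell)\sum_{m\in L_\ell}x_m=\sum_\ell p(\ell)U(\ell)x_\ell.\qquad∎$$

**Proof of Corollary 8.** Take information sets $I_1,\dots,I_n$ with two actions each. Chance picks a pair $i<j$, and Max moves at $I_i$ and then at $I_j$. This gives $2n(n-1)$ leaves.

After actions have been fixed at fewer than $n$ information sets, there is a single component, and it visits all the remaining sets. Indeed, the sequences on each remaining pair survive, and when one set remains, its actions survive as one-letter sequences. Apart from Chance nodes with one child, the output is therefore a complete binary tree of depth $n$. It is minimal by Theorem 2. ∎

## B Shuffled A-loss recall

**Proof of Corollary 9.** Proposition 3 and Lemma 6 hold with forced moves present. Suppose the structure has S-ALR. Then its leaf histories can each be reordered so as to form an ALR set. By Lemma 6(b), this property passes to components and restrictions. Reordering preserves adjacency, so by Lemma 6(a) every component encountered has an information set visited by all its members.

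Conversely, suppose every component encountered has such an information set. Each original history then follows a single chain of calls, losing at each step the action that labels that step. It becomes $\epsilon$ in some call, and the root of the subtree returned by that call has a permutation of it as history. For each original leaf, attach a new leaf below the corresponding root. That root is either a Chance node or an old leaf, which we turn into a Chance node. Every old leaf receives a child, since its input $\{\epsilon\}$ comes from some original history. The result is a witness.

For the test, stop at the first component with no information set common to all its members. Until then there are at most $|\mathcal T|$ calls at each depth, and the depth is at most the number of information sets. So the test and the construction take polynomial time.

Finally, transfer the payoffs to the witness as in the proof of Theorem 2, with each $L_\ell$ a single leaf. This gives a one-player ALR game of polynomial size, and the value of such a game is computable in polynomial time [6, 7]. ∎

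## C Two-player games

**Proof of Corollary 10.** Attach a copy of $\mathcal T^*_{\mathrm{Min}}$ at every leaf of $\mathcal T^*_{\mathrm{Max}}$, using the same information sets in all copies. Each player's own histories are unchanged, so both players have ALR. The new leaf monomials are all products of a leaf monomial of $\mathcal T^*_{\mathrm{Max}}$ with one of $\mathcal T^*_{\mathrm{Min}}$.

A leaf monomial of $\mathcal T$ is the product of its Max part and its Min part. By Proposition 3, each part equals a sum of leaf monomials of the corresponding span, under the strategy constraints. Multiplying the two sums expresses the monomial as a sum over a set of new leaves. The payoff formula in the proof of Theorem 2 then applies. ∎
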